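# Locating the Learning-Rate Dilemma in Clustered Federated Learning: A Sharp Threshold for the Necessity of Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered federated learning (CFL) must find a client partition while it trains one model per cluster. In the *learning-rate dilemma*, slowly moving models preserve a wrong partition. `PCR-CFL` escapes it by regularly probing the clients away from the trained models. We determine when probes are necessary for methods that train by stochastic gradient steps and regroup the clients by an arbitrary rule. The risks are smooth and strongly convex with condition number $\kappa>1$ and feasible group optima, the gradients are noisy, and there is an unknown number of clusters with radius $\epsilon$ and separation $\Delta$. The threshold is

$$\Lambda(\kappa)=\frac{(\kappa+1)(\sqrt\kappa+1)^2}{2\sqrt\kappa}.$$

If $4<\Delta/\epsilon<\Lambda(\kappa)$, we construct two planar instances such that every probe-free method whose expected model error vanishes on both almost surely uses a wrong partition infinitely often on one of them. With preset learning rates, the best worst-case polynomial rate for the model error without probes is then $t^{-1/2}$, and $\Theta(\log t)$ probe queries are necessary and sufficient for the rate $1/t$. If $\Delta/\epsilon>\Lambda(\kappa)$, a probe-free method recovers the partition permanently and attains the rate $1/t$.

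## 1 Introduction

In federated learning, a server trains models on data that remain with the clients (McMahan et al., 2017). When the clients have different tasks, clustered federated learning (CFL) divides them into groups and trains a model for each group (Sattler et al., 2019; Ghosh et al., 2020). The evidence for regrouping is usually collected at the models being trained. These models depend on the current groups, so a wrong partition can suppress the evidence against it.

Anonymous (2026) relates this failure to the small learning rates needed for stable training and calls it the *learning-rate dilemma*. That paper gives an example that traps three assignment rules. Its remedy, `PCR-CFL`, makes every client run a temporary local optimization, called a probe, once every $H$ rounds. Suppose the client optima lie within $\epsilon$ of centers that are at least $\Delta$ apart. With sufficiently accurate probes, `PCR-CFL` eventually keeps the correct partition and learns the cluster models whenever $\Delta>4\epsilon$. The failure of three rules, however, does not show that probes are needed. A better rule might use the whole gradient history, adapt the learning rate, or split a cluster in order to test it.

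We therefore ask: *Can the guarantees of `PCR-CFL` be obtained with fewer probes, or with none?* We answer this for all methods that train by stochastic gradient steps of size at most $1/L$ and do not know the number of clusters. We keep the assumptions of Anonymous (2026), and additionally take the risks to be defined on the whole space with all group optima feasible. The answer changes at the ratio $\Delta/\epsilon=\Lambda(\kappa)$, which equals $4$ at $\kappa=1$ and grows like $\kappa^{3/2}/2$.

Between $4$ and $\Lambda(\kappa)$, no assignment rule removes the dilemma. If a probe-free method has vanishing expected model error on all instances, then on some instance its learning rates, summed over the rounds with a wrong partition, diverge almost surely (Theorem 4.1). For preset learning rates, this limits the model error to the exponent $1/2$ (Theorem 4.2), which a randomized splitting rule attains (Theorem 4.3). Logarithmically many probe queries are necessary and sufficient to restore the rate $1/t$. Above $\Lambda(\kappa)$, the training gradients alone give permanent recovery and the rate $1/t$ (Theorem 4.4). All rates are asymptotic in $t$, with the problem parameters fixed.

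## 2 Related Works

The closest work is Anonymous (2026), from which we take the setting, the error measures and the probe. Other negative results also concern particular rules. Werner et al. (2023) give counterexamples for several CFL algorithms. Sinha & Chatterjee (2026) identify initializations from which greedy assignment starves a model forever, and give a sufficient condition for recovery through changed assignments. Our lower bounds hold for arbitrary rules and initializations, including rules that explore deliberately. To our knowledge, neither such bounds nor the threshold $\Lambda(\kappa)$ were known.

Among positive results, `IFCA` (Ghosh et al., 2020) needs the number of clusters and a warm start, and Werner et al. (2023) and Kim et al. (2024) assume forms of gradient separation. `SR-FCA` (Vardhan et al., 2024) begins by clustering locally trained models. Such an initial stage can make the failure probability small, whereas we ask that it tend to zero during training. Sattler et al. (2019) introduced the idea of deciding whether to split a group from the gradients at its stationary model. We find the separation at which such a decision becomes possible in the worst case. Our geometric lemma builds on the tight bound of Zamani et al. (2024) on the minimizer of a sum of strongly convex smooth functions.

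The underlying obstacle is known in adaptive control as incomplete learning: decisions converge to a point where observations are uninformative (Lai & Robbins, 1982; Keskin & Zeevi, 2018). In dynamic pricing, uninformative prices separate $\sqrt T$ from $\log T$ regret (Broder & Rusmevichientong, 2012). Our change of measure follows the pattern of Lai & Robbins (1985). In our setting, the cost of exploration comes from the learning rate, since a model needs order $1/\eta_t$ rounds to leave the uninformative region.

## 3 Preliminaries

There are $N$ clients with weights $p_i>0$ that sum to one. Models lie in a compact convex set $\mathcal W\subset\mathbb R^d$ of diameter $R$. Client $i$ has risk $f_i(w)=\mathbb E_{\xi\sim\mathcal D_i}[\ell(w;\xi)]$. For a nonempty group $\mathcal G\subseteq[N]$, let $F_{\mathcal G}$ be the $p$-weighted average of its risks. Let $\theta^\star_{\mathcal G}$ minimize $F_{\mathcal G}$ over $\mathbb R^d$, and write $w_i^\star=\theta^\star_{\{i\}}$.

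**Assumption 3.1 (Risks).** Each $f_i$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$, with $\kappa=L/\mu>1$. Every $\theta^\star_{\mathcal G}$ lies in $\mathcal W$.

**Assumption 3.2 (Queries).** A query to client $i$ at $w\in\mathcal W$ draws a fresh $\xi\sim\mathcal D_i$ and returns only $\ell(w;\xi)$ and $\nabla\ell(w;\xi)$. The gradient is unbiased and has variance at most $\sigma^2$, where $\sigma>0$.

**Assumption 3.3 (Separable Clusters).** The ground-truth partition $\mathcal C^\star$ has $K^\star$ clusters, each with at least two clients. There are centers $c_k^\star$ at pairwise distance at least $\Delta$ such that $\|w_i^\star-c_k^\star\|\le\epsilon$ for $i\in\mathcal C_k^\star$. Here $\Delta>4\epsilon>0$.

An *instance* is a problem that satisfies these assumptions.

**Definition 3.4 (Methods and Probes).** A *method* starts round $t\ge0$ with a partition into $K_t$ nonempty groups, assignments $z_i^t$, and models $\theta_k^t\in\mathcal W$. It then takes three steps.

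1. It picks $\eta_t\in(0,1/L]$ and queries every client at its assigned model. It sets $\widetilde\theta_k^{t+1}=\Pi_{\mathcal W}(\theta_k^t-\eta_tg_k^t)$, where $g_k^t$ is the weighted average gradient of group $k$.
2. It makes finitely many further queries.
3. It picks any new partition, and any new models in the convex hull of the $\widetilde\theta_k^{t+1}$.

All choices may depend on past answers, private randomness and $(N,p,\mathcal W,\mu,L,\sigma,\epsilon,\Delta)$. The learning rates are *preset* if they are deterministic.

The method fixes a sequence $b_t\to0$. A query in round $t$ is a *probe query* if it lies farther than $b_t$ from the convex hull of the models $\theta_k^t$ and $\widetilde\theta_k^{t+1}$. The method has *probe budget* $n(\cdot)$ if it always makes at most $n(t)$ probe queries before round $t$. It is *probe-free* if $n\equiv0$.

A probe-free method may thus evaluate every client at every current model, with arbitrarily large minibatches. This covers assignment by loss values, by one-step model distances, and by gradients at a common cluster model. A query at a distant stored model that no client is training counts as a probe query. `PCR-CFL` has budget $n(t)=O(t)$.

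Our algorithms reuse models as `PCR-CFL` does. We call this the *averaging rule*: a new group receives the $p$-weighted average of $\widetilde\theta^{t+1}_{z_i^t}$ over its members. In particular, an unchanged group keeps its model.

Write $\theta_k^\star=\theta^\star_{\mathcal C_k^\star}$, let $P_k$ be the weight of $\mathcal C_k^\star$, and let $z_i^\star$ be the true assignment. When $K_t=K^\star$, the clustering error and the model error are

$$e_t^{\rm c}=\min_\pi\sum_ip_i\mathbf 1\{z_i^t\ne\pi(z_i^\star)\},\qquad e_t^{\rm m}=\sum_kP_k\|\theta^t_{\pi_t(k)}-\theta_k^\star\|^2,$$

where $\pi_t$ is a minimizing permutation. Otherwise, $e_t^{\rm c}=1$ and $e_t^{\rm m}=R^2$. Let $T_{\rm exact}=\inf\{T:e_t^{\rm c}=0\text{ for all }t\ge T\}$. We also use the *served error*

$$\bar e_t=\sum_ip_i\|\theta^t_{z_i^t}-\theta^\star_{z_i^\star}\|^2,$$

which imposes no penalty for a wrong number of clusters. Finally, set $S_t=\sum_{u<t}\eta_u$ and

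$$s=\frac{\kappa-1}{\kappa+1},\qquad D=\frac{\kappa+1}{2\sqrt\kappa},\qquad\lambda=\frac1{2\mu}+\frac1{2L}.$$

Direct calculation gives

$$1+s^2D^2=D^2,\qquad\Lambda:=\Lambda(\kappa)=(\kappa+1)(1+D)=\frac{2(1+D)}{1-s}\ge4D.\tag{1}$$

## 4 Our Work

A gradient locates a minimizer only up to a ball. For a $\mu$-strongly convex, $L$-smooth function with minimizer $w^\star$ and gradient $g$ at $\theta$, Nesterov (2004, Theorem 2.1.12) gives

$$(\mu+L)\langle g,\theta-w^\star\rangle\ge\mu L\|\theta-w^\star\|^2+\|g\|^2.$$

Completing the square yields

$$\|w^\star-\theta-m\|\le s\|m\|,\qquad m=-\lambda g.\tag{2}$$

The following example uses this uncertainty to hide a cluster.

**Example of a Dilemma That No Rule Resolves.** Measure lengths in units of $\epsilon$, so that $\epsilon=1$, and let $4<\Delta<\Lambda$. Choose $\delta\in(0,1/2)$ with $(\kappa+1)(1+D-2\delta)\ge\Delta$, and put $x=(1+D-2\delta)/(1-s)$. For a large integer $M$, take $N=2M+2$ equally weighted clients. Two have type $A$, and $M$ have each of the types $+$ and $-$. Define

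$$m_A=(0,x),\qquad m_\pm=(\pm sD^2,-x/M),$$

$$c=(0,D-\delta),\qquad c_A=(0,1+(1+s)x-\delta),\qquad c_B=-c.$$

In instance $I_0$, every client has center $c$. In instance $I_1$, type $A$ has center $c_A$ and the other clients have center $c_B$.

Let $m_i$ be the vector of client $i$'s type. For $j\in\{0,1\}$, choose a point $w_i^j$, depending only on the type, that is within distance $1$ of the client's center in $I_j$ and satisfies $\|w_i^j-m_i\|<s\|m_i\|$. Put $u_i=m_i/\lambda$ and $v_i^j=u_i-\mu w_i^j$. For a small $r>0$, the risks in $I_j$ are

$$f_i^j(w)=\frac\mu2\|w\|^2-\langle u_i,w\rangle+\frac{\big(\langle v_i^j,w\rangle-r\|v_i^j\|\big)_+^2}{2\big(\langle v_i^j,w_i^j\rangle-r\|v_i^j\|\big)}.\tag{3}$$

The sampled loss of client $i$ is

$$(1-Z)f_i^0(w)+Zf_i^1(w)+\nu\zeta\langle\mathbf e_1,w\rangle,\tag{4}$$

where $\nu=\min\{\sigma/2,\mu r/2\}$ and $\zeta$ is a uniform sign independent of $Z$. For a small $\gamma>0$, the variable $Z$ takes the values $-1,0,1,2$ with probabilities $3\gamma,1-5\gamma,\gamma,\gamma$ in $I_0$. In $I_1$, the variable $1-Z$ has this law. The set $\mathcal W$ is a large disk centered at $0$.

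Appendix A.1 verifies that these choices can be made. Instance $I_0$ has one cluster, whose optimal model is $0$, and $I_1$ has two clusters. On the disk $\|w\|\le r$, their answers have the same law. A method that has settled on the correct solution of $I_0$ therefore receives no further evidence against $I_1$ unless it probes. We write $\Pr_j$ and $\mathbb E_j$ for probability and expectation on $I_j$.

### 4.1 Strategies That Use Few or No Probes

We give three strategies, each with an arbitrary initialization, preset nonincreasing learning rates and the averaging rule. Given an accuracy $\beta>0$, choose $h\ge2/L$ with

$$\kappa Re^{-\mu h/2}\le\beta/2.\tag{5}$$

Let $\tau_j=\min\{t:S_t\ge jh\}$. *Slot* $j$ consists of rounds $\tau_j,\dots,\tau_{j+1}-1$. Since $jh\le S_{\tau_j}\le jh+h/2$, the learning rates in a slot sum to at least $h/2$. *Phase* $j$ consists of slots $2j$ and $2j+1$. To *merge by distance*, the server links two groups when their updated models are less than $\Delta/2$ apart, and takes connected components.

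The first strategy tests its partition by occasionally abandoning it. The times are random, so any given round is unlikely to be affected.

**Algorithm 1 (Random Splitting).** Set $\beta=(\Delta-4\epsilon)/5$.

1. For each $k\ge0$, independently select a uniformly random slot from $\{2^k,\dots,2^{k+1}-1\}$.
2. Use the partition into singletons during every selected slot.
3. At the end of a selected slot, merge by distance, unless the next slot is also selected. Keep the result until the next selected slot.

The second strategy splits only when the training gradients contradict the partition. By (2), the gradient of a client confines its cluster center to a ball, and the server checks whether the balls of a group intersect.

**Algorithm 2 (Certified Splitting).** Assume $\Delta>\Lambda\epsilon$ and set $\beta=(\Delta/\Lambda-\epsilon)/5$. Change the partition only at the end of each phase, as follows.

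1. Let $\widehat m_i$ be $-\lambda$ times the average of client $i$'s training gradients over the second slot of the phase.
2. Declare that a group passes if the closed balls with centers $\widehat m_i$ and radii $\epsilon+s\|\widehat m_i\|+2\beta$, over its members $i$, have a common point.
3. If every group passes, merge by distance. Otherwise, split all groups into singletons.

The third strategy uses the probes of `PCR-CFL` on a sparser schedule.

**Algorithm 3 (Sparse Probing).** Set $\beta=(\Delta-4\epsilon)/5$ and $\eta_t=c_\eta/(t+t_0)$. Choose $\alpha\in(0,1/L]$ and $E$ with $e^{-2\mu\alpha E}R^2+\alpha\sigma^2/\mu\le\beta^2/(4N)$. Change the partition only at the end of each phase, as follows.

1. Run $\lceil16h/c_\eta\rceil$ probes. In each, every client returns the result of $E$ projected stochastic gradient steps of size $\alpha$ from a common current model.
2. Link two clients if their responses were less than $\Delta/2$ apart in more than half of all probes so far. Take connected components as the new partition.

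### 4.2 Theoretical Analysis

The first theorem shows that the example defeats every assignment rule, even with adaptive learning rates.

**Theorem 4.1 (Unavoidable Dilemma).** *Let $4<\Delta/\epsilon<\Lambda(\kappa)$, and let $I_0,I_1,\gamma$ be as in the example. Consider a method with any initialization and probe budget $n(\cdot)$ such that $\mathbb E_0[e_t^{\rm m}]\to0$. If $\Pr_0(\sum_t\eta_te_t^{\rm c}<\infty)>0$, then there is $c_0>0$ such that*

$$\Pr\nolimits_1(K_t=1)\ge c_0\gamma^{n(t)}\quad\text{for all large }t.\tag{6}$$

*Consequently, if $n(\cdot)$ is bounded and also $\mathbb E_1[e_t^{\rm m}]\to0$, then almost surely on $I_0$,*

$$\sum_t\eta_te_t^{\rm c}=\infty\qquad\text{and}\qquad T_{\rm exact}=\infty.\tag{7}$$

The proof is in Appendix A.3. Theorem 4.4 of Anonymous (2026) gives both permanent recovery and model convergence. By (7), no probe-free method can guarantee both below the threshold. For preset rates with $S_t\to\infty$, (7) also excludes the bound $\mathbb E_0[e_t^{\rm c}]=O(S_t^{-q})$ for every $q>1$. Under the usual schedule $\eta_t\asymp1/t$, even $O((\log t)^{-q})$ is impossible.

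By (6), a convergent method whose clustering error decays exponentially on both instances needs $n(t)=\Omega(t)$. The linear budget of `PCR-CFL` is therefore of optimal order for that guarantee.

A larger learning rate makes (7) easier to satisfy, but it adds noise to the models. The next theorem quantifies this conflict for every preset schedule, monotone or not.

**Theorem 4.2 (Square-Root Barrier).** *Let $4<\Delta/\epsilon<\Lambda(\kappa)$, and consider a method with preset learning rates and probe budget $n(\cdot)$. Suppose $\mathbb E_0[e_t^{\rm m}]\le a_t$, where $a_t$ is nonincreasing and $\sum_ta_t^2<\infty$. Then there is $c_0>0$ such that*

$$\mathbb E_1[e_t^{\rm m}]\ge c_0\gamma^{n(t)}\quad\text{for all large }t.$$

*In particular, if $\mathbb E[e_t^{\rm m}]=O(t^{-q})$ on both instances for some $q>1/2$, then*

$$\liminf_{t\to\infty}\frac{n(t)}{\log t}\ge\frac q{\log(1/\gamma)}.$$

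*For methods that use the averaging rule, both statements also hold with $\bar e_t$ in place of $e_t^{\rm m}$.*

The proof is in Appendix A.4. The last statement shows that the barrier does not come from the penalty for miscounting clusters. Random splitting attains the exponents in both lower bounds.

**Theorem 4.3 (Optimal Exponents without Probes).** *Let $\eta_t\in(0,1/L]$ be nonincreasing, with $S_t\to\infty$ and $\sup_t\eta_tS_t<\infty$. On every instance, the probe-free Algorithm 1 satisfies*

$$\Pr(e_t^{\rm c}>0)+\mathbb E[e_t^{\rm m}]+\mathbb E[\bar e_t]=O(1/S_t).$$

The proof is in Appendix A.5. The bound is $O(t^{-1/2})$ for $\eta_t=1/(L\sqrt{t+1})$ and $O(1/\log t)$ for $\eta_t\asymp1/t$. Finally, either a larger separation or a logarithmic budget removes the dilemma.

**Theorem 4.4 (Permanent Recovery at Rate $1/t$).** *Let $\eta_t=c_\eta/(t+t_0)$, with $\mu c_\eta>1$ and $t_0\ge c_\eta L$. The bounds*

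$$\Pr(T_{\rm exact}>t)=O(1/t),\qquad\mathbb E[e_t^{\rm m}]=O(1/t)\tag{8}$$

*hold in each of the following cases:*

*(i) for the probe-free Algorithm 2, on every instance with $\Delta/\epsilon>\Lambda(\kappa)$;*

*(ii) for Algorithm 3, which has budget $n(t)=O(\log t)$, on every instance.*

The proof is in Appendix A.6. Part (i) shows that the threshold in Theorems 4.1 and 4.2 cannot be increased, and part (ii) matches the probe lower bound. The constants in the upper bounds depend only on the problem parameters and the algorithm's settings. The constant $c_0$ in the lower bounds depends on the method: a long initial exploration can make it small, but not zero.

## 5 Conclusion

We have located the separation ratio below which the learning-rate dilemma affects every assignment rule. Below $\Lambda(\kappa)$, guaranteeing both permanent recovery and model convergence requires probes. With preset rates, logarithmically many probe queries improve the optimal exponent $1/2$ to $1$. Above $\Lambda(\kappa)$, the training gradients suffice. Our lower bounds use piecewise quadratic risks and an unknown number of clusters. We do not settle the case $\Delta/\epsilon=\Lambda(\kappa)$, or the best model-error rate under adaptive learning rates, for which (7) still holds.

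## A Technical Results

### A.1 Analysis of the Example

We choose $M$, the points $w_i^j$, $r$, $\mathcal W$ and $\gamma$, in this order.

*The points exist.* Since $(1-s)x=1+D-2\delta$,

$$\|c-m_A\|=\|c_A-m_A\|=1+sx-\delta<1+s\|m_A\|.$$

As $M\to\infty$, both $\|c-m_\pm\|^2$ and $\|c_B-m_\pm\|^2$ tend to $(D-\delta)^2+s^2D^4$. By (1), this is less than $D^4$, which is the limit of $(1+s\|m_\pm\|)^2$. Hence, for large $M$, the unit ball around each of client $i$'s two centers meets the open ball of radius $s\|m_i\|$ around $m_i$. Moreover,

$$\|c_A-c_B\|=(\kappa+1)(1+D-2\delta)\ge\Delta.$$

*The risks are admissible.* The open ball above has a diameter with endpoints $u_i/L$ and $u_i/\mu$. Thus $\langle u_i-\mu w_i^j,u_i-Lw_i^j\rangle<0$, which gives

$$0<\|v_i^j\|^2<(L-\mu)\langle v_i^j,w_i^j\rangle.$$

Choose $r>0$ so small that, for all $i$ and $j$,

$$\|v_i^j\|^2\le(L-\mu)\big(\langle v_i^j,w_i^j\rangle-r\|v_i^j\|\big).$$

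In particular, $\|w_i^j\|>r$. The last term in (3) is then convex and $(L-\mu)$-smooth. It vanishes for $\|w\|\le r$, and its gradient at $w_i^j$ is $v_i^j$. Hence $f_i^j$ is $\mu$-strongly convex and $L$-smooth, with minimizer $w_i^j$.

Let $\mathcal W$ have radius at least $r+\max_i\|u_i\|/L$ and contain the finitely many group optima of both instances. Assumptions 3.1 and 3.3 follow.

*The noise is admissible.* On $I_j$, the variable $Z$ has mean $j$ and variance $8\gamma$. The loss (4) therefore has mean $f_i^j$, and its gradient has variance $8\gamma\|\nabla f_i^1-\nabla f_i^0\|^2+\nu^2$. Choose $\gamma\le1/6$ so small that this is at most $\sigma^2$ on $\mathcal W$. Each of the four values of $Z$ has probability at least $\gamma$ on both instances.

We record two consequences. First, all stochastic gradients on $\mathcal W$ are bounded by a constant $G_0$. Second, for $\|w\|\le r$, the answer to a query does not depend on $Z$, and its gradient is

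$$\mu w-u_i+\nu\zeta\mathbf e_1,\qquad\text{where }\sum_iu_i=0.\tag{9}$$

In particular, the optimal model of $I_0$ is $0$. ∎

### A.2 Intermediate Results

The first lemma shows that the geometry of the example is extremal. Its part (a) is, via (2), Theorem 5.1 of Zamani et al. (2024). Part (b) gives the threshold.

**Lemma A.1 (Separation that balanced gradients can hide).** *Fix $\rho>0$, and say that $c$ fits $m$ if $\|c-m\|\le\rho+s\|m\|$. Suppose $\sum_{i\in\mathcal G}p_im_i=0$ and $c$ fits every $m_i$.*

*(a) Then $\|c\|\le D\rho$.*

*(b) Suppose also that $\mathcal G$ is partitioned into at least two nonempty sets $\mathcal G_k$, and that $c_k$ fits $m_i$ for all $i\in\mathcal G_k$. Then $\|c_k-c_{k'}\|\le\Lambda\rho$ for some $k\ne k'$.*

*Proof.* By scaling, take $\rho=1$. Define

$$\psi(x)=\begin{cases}\sqrt{D^2+x^2},&0\le x\le sD^2,\\1+sx,&x\ge sD^2.\end{cases}$$

By (1), $\psi$ is continuous and increasing with slope at most $s$. Thus $\psi(x)\le D+sx$.

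We claim that if $a$ fits each of several vectors and $\bar m$ is a convex combination of them, then

$$\|a-\bar m\|\le\psi(\|\bar m\|).\tag{10}$$

For $q\in[s^2,1)$, Cauchy–Schwarz shows that each of these vectors $m$ satisfies

$$\|a-m\|^2-\frac{s^2}q\|m\|^2\le\frac1{1-q}.$$

The left side is convex in $m$, so the inequality also holds for $\bar m$. Put $x=\|\bar m\|$. Taking $q=s^2$ when $x\le sD^2$, and $q=sx/(1+sx)$ otherwise, proves (10). Part (a) is the case $\bar m=0$.

For (b), let $Q_k$ be the weight of $\mathcal G_k$, let $\bar m_k$ be its weighted mean, and put $x_k=\|\bar m_k\|$. Number the sets so that $x_0\le x_1\le\cdots$, and let $V=\psi(x_0)+\psi(x_1)$. Applying (10) along the path $c_0,\bar m_0,c,\bar m_1,c_1$ gives $\|c_0-c_1\|\le2V$. It suffices to prove

$$V\le\frac{1+D}{1-s}.\tag{11}$$

Note that $1/(1-s)\ge sD^2$. If $x_1\le1/(1-s)$, then $V\le2/(1-s)$, and (11) follows from $D\ge1$.

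Now suppose $x_1>1/(1-s)$. For a unit vector $v$ and $x>0$, the point $c$ fits $xv$ exactly when

$$\langle c,v\rangle\ge\Gamma(x):=\frac{\|c\|^2+x^2-(1+sx)^2}{2x}.$$

We have $\Gamma(x_1)>0$ because $x_1>1+sx_1$. Part (a) gives $\|c\|^2-1\le s^2D^2$, so

$$\Gamma'(x)=\frac1{2D^2}-\frac{\|c\|^2-1}{2x^2}\ge0\qquad\text{for }x\ge sD^2.$$

For $k\ge1$, (10) says that $c$ fits $\bar m_k$. Hence $\langle c,\bar m_k\rangle\ge\Gamma(x_1)x_k$. The vector $y=\sum_{k\ge1}Q_k\bar m_k$ therefore satisfies

$$\langle c,y\rangle\ge\Gamma(x_1)\sum_{k\ge1}Q_kx_k\ge\Gamma(x_1)\|y\|.$$

The middle expression is positive, so $y\ne0$. With $v=y/\|y\|$, the point $c$ fits $x_1v$. Since the total weighted sum vanishes, $\bar m_0=-x_0v$. It follows that

$$x_0+x_1\le\|c+x_0v\|+\|c-x_1v\|\le V.$$

Finally, $V\le(D+sx_0)+(1+sx_1)\le1+D+sV$, which is (11). ∎

The next three lemmas concern an arbitrary method on the example. Put

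$$X_t=\max_k\|\theta_k^t\|,\qquad\widetilde X_t=\max_k\|\widetilde\theta_k^t\|,\qquad\mathcal Q=\{\widetilde X_t\le3r/4\text{ for all large }t\}.$$

Definition 3.4 gives

$$X_{t+1}\le\widetilde X_{t+1}\le X_t+G_0\eta_t.\tag{12}$$

On $I_0$, we also have $e_t^{\rm c}=\mathbf 1\{K_t>1\}$ and $X_t^2/N\le\bar e_t\le e_t^{\rm m}$.

**Lemma A.2 (Confinement).** *Suppose $\mathbb E_0[\bar e_t]\to0$. Up to a $\Pr_0$-null set, each of the following events implies $\mathcal Q$:*

*(a) $\sum_t\eta_te_t^{\rm c}<\infty$;*

*(b) $\eta_t\to0$ and $\sum_t\eta_t\bar e_t<\infty$.*

*Proof.* Put $J_t=e_t^{\rm c}$ in case (a), and $J_t=\mathbf 1\{X_t>r/4\}\le16N\bar e_t/r^2$ in case (b). In both cases $\sum_t\eta_tJ_t<\infty$. For all large $t$,

$$J_t=0\text{ and }X_t\le r\quad\Longrightarrow\quad\widetilde X_{t+1}\le\max\{X_t,r/2\}.\tag{13}$$

In case (a), there is then a single group, and (9) gives $\widetilde X_{t+1}\le(1-\mu\eta_t)X_t+\mu\eta_tr/2$. In case (b), (13) follows from (12) once $G_0\eta_t\le r/4$.

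By Fatou's lemma, $\liminf_tX_t=0$ almost surely. Pick $t_1$ so that (13) holds from $t_1$ on, $X_{t_1}\le r/2$, and $G_0\sum_{t\ge t_1}\eta_tJ_t\le r/4$. Induction with (12) and (13) gives, for every $t>t_1$,

$$X_t\le\widetilde X_t\le\frac r2+G_0\sum_{u=t_1}^{t-1}\eta_uJ_u\le\frac{3r}4.\qquad∎$$

**Lemma A.3 (Change of measure).** *Suppose $\Pr_0(\mathcal Q)>0$. Let $\mathcal H_t$ be events determined by the partition and models at the start of round $t$, with $\Pr_0(\mathcal H_t)\to1$. Then $\Pr_1(\mathcal H_t)\ge c_0\gamma^{n(t)}$ for some $c_0>0$ and all large $t$.*

*Proof.* Call a query *outer* if its point has norm greater than $r$. On $\mathcal Q$, only finitely many non-probe queries are outer, because $b_t\to0$. Hence there are $n_0$ and $p_0>0$ such that, with $\Pr_0$-probability $p_0$, the whole run has at most $n_0$ outer non-probe queries.

Let $\mathcal A_t$ be the event that $\mathcal H_t$ holds and at most $n_0+n(t)$ outer queries are made before round $t$. Then $\Pr_0(\mathcal A_t)\ge p_0/2$ for large $t$.

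Realize the run with independent variables $Z_1,Z_2,\dots$, where the $k$-th outer query uses $Z_k$. No other answer depends on $Z$. Let $U$ collect the signs $\zeta$ and the method's randomness. It is independent of the $Z_k$ and has the same law on both instances. The run is the same function of $(U,Z_1,Z_2,\dots)$ on both instances.

The event $\mathcal A_t$ depends only on $U$ and the first $n_0+n(t)$ of the $Z_k$, since it fails as soon as another is requested before round $t$. Every possible value of this prefix has probability at least $\gamma^{n_0+n(t)}$ on $I_1$ and at most $1$ on $I_0$. Therefore

$$\Pr\nolimits_1(\mathcal H_t)\ge\Pr\nolimits_1(\mathcal A_t)\ge\gamma^{n_0+n(t)}p_0/2.\qquad∎$$

**Lemma A.4 (Accurate models require small learning rates).** *Let the learning rates be preset. Let $e_t$ denote $e_t^{\rm m}$, or let it denote $\bar e_t$ if the method uses the averaging rule. There is a constant $C$, depending only on $I_0$, with the following property. If $0<a\le r^2/(16N)$ and $\mathbb E_0[e_t]\le a$ for $T\le t\le2T$, then*

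$$\max_{T\le t<2T}\eta_t\le C\sqrt a,\qquad\sum_{t=T}^{2T-1}\eta_t\le C(1+aT).$$

*Proof.* Let $Y_t$ be the first coordinate of $N^{-1}\sum_i\theta^t_{z_i^t}$, so that $Y_t^2\le e_t$. Let $\mathcal V_t=\{X_t\le r/2\}$, intersected with $\{K_t=1\}$ in the case $e_t=e_t^{\rm m}$. Markov's inequality gives $\Pr_0(\mathcal V_t^c)\le4Na/r^2\le1/4$.

On $\mathcal V_t$, the projection is inactive. Regrouping also preserves the mean model, either because there is only one model or because of the averaging rule. By (9), on $\mathcal V_t$,

$$Y_{t+1}=(1-\mu\eta_t)Y_t-\eta_t\nu\bar\zeta_t,$$

where $\bar\zeta_t$ is an average of $N$ fresh signs. Hence $a\ge\mathbb E_0[Y_{t+1}^2]\ge3\eta_t^2\nu^2/(4N)$, which proves the first bound.

For the second bound, we use a bounded potential, so that the rounds outside $\mathcal V_t$ contribute little. Put $\omega=(2Na)^{-1/2}$. Then $\omega\eta_t\nu\le1$. Since $\cos y\le1-y^2/3$ for $|y|\le1$,

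$$\varphi_t:=\mathbb E\cos(\omega\eta_t\nu\bar\zeta_t)\le1-\frac{\eta_t^2\nu^2}{6N^2a}.$$

On $\mathcal V_t$, symmetry of $\bar\zeta_t$ shows that the conditional mean of $\cos\omega Y_{t+1}$ given the past is $\varphi_t\cos(\omega(1-\mu\eta_t)Y_t)$. We use $\cos y\ge1-y^2/2$, and $|\cos y-\cos qy|\le(1-q)y^2$ for $q\in[0,1]$. On $\mathcal V_t$, the conditional expected decrease of $\cos\omega Y_t$ is thus at least

$$(1-\varphi_t)(1-\omega^2Y_t^2/2)-\mu\eta_t\omega^2Y_t^2.$$

Outside $\mathcal V_t$, it is at least $-2$. Since $\omega^2\mathbb E_0[Y_t^2]\le1/2$,

$$\mathbb E_0\cos\omega Y_t-\mathbb E_0\cos\omega Y_{t+1}\ge\frac{\eta_t^2\nu^2}{12N^2a}-\mu\eta_t-\frac{8Na}{r^2}.$$

Sum over $T\le t<2T$, and write $V=\sum_{t=T}^{2T-1}\eta_t$. The left side telescopes to at most $2$. By Cauchy–Schwarz, for a constant $C'$,

$$V^2\le T\sum_{t=T}^{2T-1}\eta_t^2\le C'aT(1+V+aT).$$

Therefore either $V\le1+aT$ or $V\le2C'aT$. ∎

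The last two lemmas apply to every instance. The first is a standard estimate for stochastic gradient descent.

**Lemma A.5 (Tracking).** *From round $t_1$ on, let $\theta^t$ follow projected stochastic gradient descent on a fixed group $\mathcal G$, with preset nonincreasing rates at most $1/L$. Let $y^t$ follow exact projected gradient descent on $F_{\mathcal G}$, with the same rates, from a point $y^{t_1}\in\mathcal W$. Conditionally on the history at $t_1$,*

$$\mathbb E\|\theta^t-y^t\|^2\le e^{-2\mu(S_t-S_{t_1})}\|\theta^{t_1}-y^{t_1}\|^2+\frac{\eta_{t_1}\sigma^2}\mu,$$

$$\|y^t-\theta^\star_{\mathcal G}\|\le Re^{-\mu(S_t-S_{t_1})}.$$

*Proof.* The exact projected step is $(1-\mu\eta_t)$-Lipschitz and fixes $\theta^\star_{\mathcal G}$, which gives the second bound. The averaged gradient is unbiased and has variance at most $\sigma^2$. Hence $d_t=\mathbb E\|\theta^t-y^t\|^2$ satisfies $d_{t+1}\le(1-\mu\eta_t)^2d_t+\eta_t^2\sigma^2$. The first bound follows by induction, because $(1-\mu\eta_t)^2\eta_{t_1}/\mu+\eta_t^2\le\eta_{t_1}/\mu$. ∎

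For the schedule of Theorem 4.4, $S_t=c_\eta\log(t+t_0)+O(1)$. Thus, uniformly over the rounds $t$ of phase $j$,

$$\eta_t\asymp\frac1{t+t_0}\asymp\varrho^j,\qquad\varrho:=e^{-2h/c_\eta}.\tag{14}$$

**Lemma A.6 (From phases to rates).** *Use the schedule of Theorem 4.4 and the averaging rule. Suppose the partition changes only between phases, and is wrong in phase $j$ with probability $O(\varrho^j)$. Then (8) holds.*

*Proof.* Let $t$ lie in phase $j$. A union bound over phases $j,j+1,\dots$ gives $\Pr(T_{\rm exact}>t)=O(\varrho^j)$.

Put $T_j=\tau_{2j}$. When the partition in phase $j$ is correct, apply Lemma A.5 to each cluster with $y^t\equiv\theta_k^\star$. If it is also correct in phase $j+1$, the models carry over unchanged. The remaining events contribute $R^2O(\varrho^j)$. Hence, for $T_j\le t\le T_{j+1}$,

$$\mathbb E[e_t^{\rm m}]\le e^{-2\mu(S_t-S_{T_j})}\mathbb E[e_{T_j}^{\rm m}]+O(\varrho^j).$$

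Iterating and using $S_{T_j}=2jh+O(1)$ gives

$$\mathbb E[e_t^{\rm m}]=O\Big(\sum_{i=0}^j\varrho^ie^{-4\mu h(j-i)}\Big)=O(\varrho^j),$$

because $\mu c_\eta>1$ implies $e^{-4\mu h}<\varrho$. Now apply (14). ∎

### A.3 Proof of Theorem 4.1

Suppose $\Pr_0(\sum_t\eta_te_t^{\rm c}<\infty)>0$. Lemma A.2(a) gives $\Pr_0(\mathcal Q)>0$. Also, $\Pr_0(K_t>1)\le\mathbb E_0[e_t^{\rm m}]/R^2\to0$. Lemma A.3 with $\mathcal H_t=\{K_t=1\}$ proves (6).

On $I_1$, the event $K_t=1$ implies $e_t^{\rm m}=R^2$. If $n(\cdot)$ is bounded, (6) therefore contradicts $\mathbb E_1[e_t^{\rm m}]\to0$. Under the hypotheses of the second statement, the series must then diverge almost surely on $I_0$. In particular, $e_t^{\rm c}>0$ infinitely often. ∎

### A.4 Proof of Theorem 4.2

Let $e_t$ be either error allowed in Lemma A.4. Adding $1/(t+1)$ to $a_t$ if necessary, we may assume $a_t>0$. Cauchy condensation gives $\sum_j2^ja_{2^j}^2<\infty$, and hence $a_{2^j}=O(2^{-j/2})$.

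Apply Lemma A.4 with $T=2^j$ and $a=a_{2^j}$, for all $j$ beyond some $j_0$. It gives $\eta_t\to0$ and

$$\sum_{t\ge2^{j_0}}\eta_t\mathbb E_0[\bar e_t]\le C\sum_{j\ge j_0}\big(a_{2^j}+2^ja_{2^j}^2\big)<\infty.$$

By Lemma A.2(b), $\Pr_0(\mathcal Q)=1$. Since $\Pr_0(X_t\le r)\to1$, Lemma A.3 yields $\Pr_1(X_t\le r)\ge c_0\gamma^{n(t)}$ for large $t$.

On $I_1$, the two clients of type $A$ form a cluster with optimal model $w_A^1$, and $\|w_A^1\|>r$. When $X_t\le r$, both errors are therefore at least

$$\min\Big\{R^2,\ \frac2N\big(\|w_A^1\|-r\big)^2\Big\}>0.$$

This proves the first statement. For the second, take $a_t$ to be a multiple of $(t+1)^{-q}$, and take logarithms in $\gamma^{n(t)}=O(t^{-q})$. ∎

### A.5 Proof of Theorem 4.3

Condition on the selected slots, which are independent of the data. Consider a selected slot $J$, and apply Lemma A.5 to each singleton with $y^{\tau_J}=\theta^{\tau_J}$. By (5), the exact trajectory of client $i$ ends within $\beta/2$ of $w_i^\star$. Markov's inequality and a union bound show that, with probability $1-O(\eta_{\tau_J})$, every singleton model ends within $\beta$ of its optimum.

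On this event, distances within a true cluster are at most $2\epsilon+2\beta<\Delta/2$. Distances across clusters are at least $\Delta-2\epsilon-2\beta>\Delta/2$. Merging by distance therefore returns $\mathcal C^\star$.

Now let $t$ lie in slot $j$, where $2^k\le j<2^{k+1}$ and $k\ge1$. Let $J$ be the largest selected index at most $j$. Then $J\ge2^{k-1}$, and $\Pr(J=i)\le2^{1-k}$ for every $i$. Since $\eta_uS_u$ is bounded, all rates from slot $2^{k-1}$ on are $O(2^{-k})$.

The event $J=j$ has probability $O(2^{-k})$. If $J<j$, the partition at round $t$ is the one formed after slot $J$, which is wrong with conditional probability $O(2^{-k})$. Thus $\Pr(e_t^{\rm c}>0)=O(2^{-k})$.

When that partition is correct, Lemma A.5 with $y^t\equiv\theta^\star_{\mathcal G}$ bounds the conditional model error by $R^2e^{-\mu h(j-J-1)}+O(2^{-k})$. Averaging over $J$ gives

$$\mathbb E[e_t^{\rm m}]\le O(2^{-k})+2^{1-k}R^2\sum_{i\ge0}e^{-\mu hi}=O(2^{-k}).$$

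The theorem follows from $S_t\le2^{k+1}h$ and $\bar e_t\le e_t^{\rm m}+R^2\mathbf 1\{e_t^{\rm c}>0\}$. ∎

### A.6 Proof of Theorem 4.4

By Lemma A.6, it suffices to show that the partition in phase $j$ is wrong with probability $O(\varrho^j)$.

**Part (i).** For a client $i$ in a current group $\mathcal G$, put $m_i=-\lambda\nabla f_i(\theta^\star_{\mathcal G})$. Call a phase *accurate* if every group's updated model ends within $\beta$ of $\theta^\star_{\mathcal G}$ and $\|\widehat m_i-m_i\|\le\beta$ for every $i$.

*Phase $j$ is accurate with probability $1-O(\varrho^j)$.* Condition on the history at its start, and let $y^t$ be the exact trajectory from the group's current model. The difference $m_i-\widehat m_i$ is $\lambda$ times the average, over the second slot, of

$$\big[\nabla f_i(y^t)-\nabla f_i(\theta^\star_{\mathcal G})\big]+\big[\nabla f_i(\theta^t)-\nabla f_i(y^t)\big]+\big[\nabla\ell(\theta^t;\xi_i^t)-\nabla f_i(\theta^t)\big].$$

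By Lemma A.5, (5) and $\lambda L\le\kappa$, the first term contributes at most $\beta/2$. By Lemma A.5 and Jensen's inequality, the average of the second has second moment $O(\varrho^j)$. The third is a martingale difference, averaged over at least $h/(2\eta_{\tau_{2j}})$ rounds, so its average also has second moment $O(\varrho^j)$. The final model differs from the exact trajectory by a vector of second moment $O(\varrho^j)$, and the exact trajectory ends within $\beta/2$ of $\theta^\star_{\mathcal G}$. Markov's inequality and a union bound prove the claim.

*In an accurate phase, a group passes exactly when it lies inside one true cluster.* Call such a group *pure*. By (2), for $i\in\mathcal G\cap\mathcal C_k^\star$,

$$\|(c_k^\star-\theta^\star_{\mathcal G})-m_i\|\le\epsilon+s\|m_i\|.\tag{15}$$

If $\mathcal G\subseteq\mathcal C_k^\star$, then $c_k^\star-\theta^\star_{\mathcal G}$ lies in all of its test balls, so $\mathcal G$ passes.

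Conversely, a common point $c$ of the test balls satisfies $\|c-m_i\|\le\epsilon+4\beta+s\|m_i\|$ for all $i\in\mathcal G$. Also, $\sum_{i\in\mathcal G}p_im_i=0$. If $\mathcal G$ met two or more true clusters, then (15) and Lemma A.1(b) would give two true centers at distance at most $\Lambda(\epsilon+4\beta)<\Delta$. This contradicts Assumption 3.3.

*Two consecutive accurate phases produce $\mathcal C^\star$.* If an accurate phase has an impure group, the next partition consists of singletons, which are pure. If all groups are pure, Lemma A.1(a) places each final model within $D\epsilon+\beta$ of its true center. By (1), $D\epsilon+\beta<\Delta/4$, so merging by distance returns $\mathcal C^\star$.

Hence the partition in phase $j$ is correct whenever phases $j-2$ and $j-1$ are both accurate. This fails with probability $O(\varrho^j)$.

**Part (ii).** Apply Lemma A.5 with constant rate $\alpha$ and $y^t\equiv w_i^\star$. Each probe response has conditional mean squared distance at most $\beta^2/(4N)$ from $w_i^\star$. Thus, conditionally on the past, all responses of a probe are within $\beta$ of their optima with probability at least $3/4$. As in Appendix A.5, such a probe classifies every pair of clients correctly.

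Before phase $j$, the algorithm has run $k_j=j\lceil16h/c_\eta\rceil$ probes. By the Azuma–Hoeffding inequality, the probability that at most half of them classify every pair correctly is at most $e^{-k_j/8}\le\varrho^j$. Outside this event, the majority graph has components $\mathcal C^\star$.

Each probe uses $NE$ queries, and (14) shows that $O(\log t)$ phases end before round $t$. Hence $n(t)=O(\log t)$. ∎
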